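# The Price of IRV's Resilience to Coalitional Manipulation: How Much Precincts Must Report

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant-Runoff Voting (IRV) is immune to coalitional manipulation whenever a Super Condorcet Winner (SCW) exists. However, counting it from one report per precinct takes a number of counters exponential in the number $m$ of candidates. We show that this cost is inherent in the guarantee, through lower bounds that cover all anonymous deterministic rules on strict rankings.

First, every rule that elects SCWs and shields them from manipulation in large electorates must collect all plurality scores in all subsets of candidates. IRV's $(m-2)2^{m-1}+2$ counters are therefore exactly optimal. Second, protecting the leader of every consensus culture, a class containing the Perturbed Culture and Mallows models, takes $m^{\Omega(\log m)}$ counters. For large $m$, no precinct-summable rule achieves this, although $2m^2$ counters suffice for the Perturbed Culture alone. Third, for small $\theta$ and $m\ge1/\theta$, the optimal number of counters for protecting SCWs with margin $\theta$ is $m^{\Theta(\theta^{-1/6}\sqrt{\log(1/\theta)})}$.

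## 1 Introduction

### 1.1 Motivation

Since no reasonable voting rule escapes manipulation [9, 18], rules are compared by how often a coalition can profitably change the result. IRV does remarkably well, and Durand [5] identified the reason. A candidate with an above-average plurality score in every subset containing it, called a Super Condorcet Winner, wins under IRV and cannot be overturned by any coalition. Such a candidate exists in 94% and 96% of the profiles of his two datasets. It also exists with high probability in the Perturbed Culture for every positive concentration, so the critical concentration of IRV is $\theta_c=0$. For Maximin, Ranked Pairs and Schulze, the value is $1/7$ [6].

These three rules have a practical advantage: they are *precinct-summable*. Each polling station publishes a short table, and anyone can recover the winner from the sum of the tables. The corresponding table for IRV has exponential size [3], which is a standard objection to its use.

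Could a better rule combine short reports with the resilience of IRV? Examining known rules one at a time cannot exclude this. We therefore ask how much information resilience itself requires.

### 1.2 Contributions

A rule *protects* a candidate in a culture if, with probability tending to 1 as the electorate grows, it elects that candidate and is not coalitionally manipulable. Our lower bounds assume that the rule is anonymous and deterministic. They need no neutrality, homogeneity or continuity, and they also apply to reports encoded in arbitrary ways.

**IRV is exactly optimal for its guarantee** (Theorem 4.2). If a rule protects the SCW of every culture that has one, its precinct reports determine every plurality score in every subset of candidates. They thus contain everything needed to run IRV.

**No summable rule matches IRV under consensus** (Theorem 5.3). The obstacle persists for a class of cultures defined without reference to IRV: those in which swapping two candidates into the reference order never makes a ranking less likely. IRV protects the leader in all of them, and any rule that does so needs $m^{\Omega(\log m)}$ counters. The Perturbed Culture alone does not reveal this, since a Condorcet-consistent rule with $2m^2$ counters has $\theta_c=0$ (Theorem 5.1).

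**A tight trade-off** (Theorem 6.5). Say that an SCW has margin $\theta$ if its scores exceed those of the leader in the Perturbed Culture with concentration $\theta$. For small $\theta$ and $m\ge1/\theta$, we determine the cost of protecting these candidates, up to a constant factor in the exponent. With $m^\alpha$ counters, for large $\alpha$ and $m\ge\alpha^6$, the best achievable margin is $\Theta((\log\alpha)^3/\alpha^6)$.

### 1.3 Related Work

The closest works are [5] and its sequel [6], which computes $\theta_c$ for the standard ordinal rules. De Panafieu, Durand and Perarnau [16] obtain the limit manipulability of IRV under Impartial Culture. Adding a Condorcet test to IRV cannot make it more manipulable [7], and Karabekyan and Karpov [13] construct rules with a strictly smaller limit rate. These papers do not bound the information that resilient rules need.

Chevaleyre et al. [3] introduced compilation complexity and studied it for several rules, including IRV; see also [20]. Halpern et al. [10] show that IRV cannot be computed from queries on few candidates, and [15] studies its communication complexity. Those bounds concern computing a given rule. Ours hold for all rules with a given strategic guarantee.

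We borrow several ideas. The disqualification relation in Section 6.1 is a truncated and approximate form of the one behind Munsterhjelm's *resistant set* [14]. The rule in Section 5.1 combines first and last places, as does the three-candidate rule of [13]. We use known bounds on monotone span programs [17] and approximate degree [2, 12]. Lemma 6.3 is in the spirit of Sherstov's pattern matrix method [19].

### 1.4 Limitations

We consider a single round of reporting. If precincts can be consulted after each elimination, IRV needs few numbers. Randomized rules and cardinal ballots are not covered. The cultures that defeat a rule may depend on the rule, and we do not bound the electorate size at which the failure appears. Theorem 4.2 is exact for every $m\ge3$, whereas Theorems 5.3 and 6.5 are asymptotic, with unoptimized constants. We do not know whether Theorem 5.3 is tight.

### 1.5 Roadmap

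Section 2 sets up the model, and Section 3 gives the obstruction behind all our lower bounds. Sections 4, 5 and 6 treat SCWs, consensus cultures and margins. Section 7 lists open problems.

## 2 Definitions and Notations

### 2.1 Profiles and Voting Rules

Let $\mathcal C$ be a set of $m\ge3$ candidates and $\mathcal R$ the set of their strict rankings. A *profile* is a nonzero vector $P\in\mathbb N^{\mathcal R}$ giving the number of voters with each ranking. A *culture* is a probability vector on $\mathcal R$. We write $u$ for the uniform culture and $\bar P$ for the culture proportional to $P$. A *voting rule* $f$ maps each profile to a candidate.

For $c\in K\subseteq\mathcal C$, let $\mathbf 1_{c,K}\in\mathbb R^{\mathcal R}$ be the indicator of the rankings that place $c$ first within $K$. For $x\in\mathbb R^{\mathcal R}$, put
$$s(c,K,x)=\langle\mathbf 1_{c,K},x\rangle,\qquad x(c\succ d)=s(c,\{c,d\},x).$$

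### 2.2 Coalitional Manipulability

Let $f(P)=c$. The rule is *coalitionally manipulable* (CM) in $P$ if some profile $Q$ of the same size has $f(Q)=d\ne c$ and $Q(p)\ge P(p)$ for all rankings $p$ in which $c\succ d$.

Draw $n$ voters independently from a culture $\mu$. The *CM rate* is the probability that $f$ is CM in the resulting profile. The rule *protects $c$ in $\mu$* if the probability that it elects $c$ and is not CM tends to 1 as $n\to\infty$.

Suppose that $f$ satisfies the majority criterion: it elects any candidate ranked first by a strict majority. Then $f$ is CM whenever it fails to elect an existing Condorcet winner. For such a rule, protecting the Condorcet winner of $\mu$ just means that the CM rate tends to 0.

### 2.3 Super Condorcet Winners and Margins

For $\theta\in[0,1)$, let $\tau_k=\theta+(1-\theta)/k$. Candidate $c$ is a *$\theta$-SCW* of a culture $\mu$ if
$$s(c,K,\mu)>\tau_{|K|}\quad\text{for all }K\ni c\text{ with }|K|\ge2.$$
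For a profile $P$, we apply this definition to $\bar P$. A 0-SCW is an SCW in the sense of [5].

The *Perturbed Culture* with concentration $\theta'>0$ gives weight $\theta'$ to a reference ranking and spreads the rest uniformly over $\mathcal R$. The top candidate of the reference ranking is a $\theta$-SCW exactly when $\theta'>\theta$.

A rule is *$\theta$-resilient* if it protects the $\theta$-SCW of every culture that has one. IRV, with ties broken by a fixed order, is 0-resilient by [5] and the law of large numbers.

### 2.4 Precinct Reports

A *counter* records the number of voters whose ranking belongs to a fixed subset of $\mathcal R$. A rule is *computable from $D$ counters* if its winner is determined by $D$ counters, one of which is the total number of voters.

To allow arbitrary reports, we follow [3]. Two profiles $P,P'$ of equal size are *interchangeable* if $f(P+R)=f(P'+R)$ for all $R\in\mathbb N^{\mathcal R}$. Precincts that send the same report must be interchangeable. So if $N_f(t)$ is the number of classes of $t$-voter profiles, a report needs $\log_2N_f(t)$ bits. A family of rules, one for each $m$, is *summable* if this quantity is bounded by a polynomial in $m$ and $\log t$.

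Let $W$ be the real span of all differences of interchangeable profiles, and put
$$V=W^\perp,\qquad D(f)=\dim V.$$
Thus $V$ consists of the linear statistics that every valid report must determine. It contains the constant vectors.

**Lemma 2.1.** *Computing $f$ takes at least $D(f)$ counters. Moreover, $N_f(t)\ge\binom{t+D(f)-1}{t}$ for all $t\ge1$. In a summable family, $D(f)$ is polynomially bounded in $m$.*

*Proof.* Given counters that compute $f$, the space orthogonal to their indicators is spanned by integer vectors. The positive and negative parts of such a vector are interchangeable. Hence this space lies in $W$, and $V$ lies in the span of the indicators.

Next, choose $D(f)$ rankings whose evaluation maps form a basis of the dual of $V$. Distinct profiles supported on these rankings are distinguished by $V$, which gives the binomial bound. Taking $t=D(f)\le m!$ yields $\log_2N_f(t)\ge D(f)-1$ with $\log t\le m\log m$. This proves the last claim. ∎

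## 3 An Obstruction for All Voting Rules

Protecting a candidate forbids certain outcomes in other profiles, namely those that a coalition could produce. If the reports are too coarse, one total may be compatible with a forbidden manipulation in favor of each candidate. The rule then has nobody to elect.

Fix $f$. A culture $q$ with full support *excludes* $d$ if there are a candidate $c\ne d$ and a culture $\mu$ such that $f$ protects $c$ in $\mu$, and $q(p)>\mu(p)$ for all $p$ in which $c\succ d$. This is an open condition on $q$.

**Lemma 3.1.** *There is no family of cultures $(q_d)_{d\in\mathcal C}$, with all pairwise differences in $W$, such that each $q_d$ excludes $d$.*

*Proof.* Suppose there is one, and let $q$ be one of its members. Choose a basis $(v_i)$ of $W$ consisting of differences of interchangeable profiles. Adding $\pm v_i$ to a profile whose coordinates are all large enough preserves the winner, because it replaces a subprofile by an interchangeable one.

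For large $n$, take an $n$-voter profile $Q=nq+O(1)$. Given $d$, write $q_d-q=\sum_ia_iv_i$ and consider
$$Q+\sum_i\lfloor ta_i\rfloor v_i,\qquad t=0,\dots,n.$$
Consecutive terms are joined by $O(1)$ steps $\pm v_i$. All the intermediate vectors are within $O(1)$ of the segment $[nq,nq_d]$, on which every coordinate is $\Omega(n)$. Hence the last term $Q_d=nq_d+O(1)$ satisfies $f(Q_d)=f(Q)$.

Let $c_d$ and $\mu_d$ witness that $q_d$ excludes $d$. For large $n$, protection and the law of large numbers give an $n$-voter profile $P_d$ that elects $c_d$, is not CM, and satisfies $P_d\le Q_d$ on the rankings with $c_d\succ d$. For $d=f(Q)$, the profile $Q_d$ is a successful manipulation of $P_d$, a contradiction. ∎

**Remark 3.2.** This proof only needs the probability in the definition of protection to have a positive lower limit. All our lower bounds hold under that weaker definition.

For resilient rules, exclusion can be checked on plurality scores.

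**Lemma 3.3.** *Let $f$ be $\theta$-resilient, let $q$ have full support, and let $c\ne d$. Each of the following conditions implies that $q$ excludes $d$.*

1. *$q(d\succ c)>1/6$, and $s(c,K,q)>\tau_{|K|}$ for all $K\supseteq\{c,d\}$.*
2. *For some $\varepsilon\in(0,1)$ and all $K\ni c$ with $|K|\ge2$, we have $(1-\varepsilon)s(c,K,q)+\varepsilon\mathbf 1[d\notin K]>\tau_{|K|}$.*

*Proof.* Let $\mu$ equal $(1-\varepsilon)q$ on the rankings with $c\succ d$, and put its remaining mass on a ranking that begins with $d,c$. Then
$$s(c,K,\mu)=\begin{cases}(1-\varepsilon)\,s(c,K,q)&\text{if }d\in K,\\ \varepsilon+(1-\varepsilon)\big[s(c,K\cup\{d\},q)+q(d\succ c)\big]&\text{if }d\notin K.\end{cases}$$
The bracket is at least $s(c,K,q)$, so condition 2 makes $c$ a $\theta$-SCW of $\mu$. Condition 1 does so for small $\varepsilon>0$, since $\tau_k-\tau_{k+1}\le1/6$ for $k\ge2$. ∎

## 4 Super Condorcet Winners

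Electing SCWs is cheap: pairwise counts suffice, since an SCW is a Condorcet winner. To see what protecting them costs, we first identify the linear relations among plurality scores. This is a Möbius inversion argument, familiar from random utility theory [8].

**Lemma 4.1.** *If $\sum_{|K|\ge2}\sum_{c\in K}a_{c,K}\mathbf 1_{c,K}$ is constant on $\mathcal R$, then $a_{c,K}=a_{d,K}$ for all $K$ and all $c,d\in K$.*

*Proof.* Take a ranking in which $c$ and $d$ are adjacent and the set of candidates below them is $J$. Swapping $c$ and $d$ gives
$$\sum_{I\subseteq J}\big(a_{c,I\cup\{c,d\}}-a_{d,I\cup\{c,d\}}\big)=0.$$
The claim follows by induction on $|J|$. ∎

Now let $f$ be 0-resilient, and fix $T\subseteq\mathcal C$ with $|T|\ge2$. Choose a map $g:\mathcal C\to T$ whose restriction to $T$ is a single cycle through all of $T$. We try to exclude each candidate $d$ by means of $g(d)$.

Consider the following system, whose unknowns are a vector $x$ with coordinate sum zero and vectors $w_d\in W$:
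$$s\big(g(d),K,x+w_d\big)>0\qquad\text{for all }d\in\mathcal C\text{ and }K\supseteq\{d,g(d)\}.$$
It has no solution. Otherwise, for small $\delta>0$, the cultures $q_d=u+\delta(x+w_d)$ would satisfy condition 1 of Lemma 3.3 and contradict Lemma 3.1.

Gordan's theorem says that if finitely many linear forms cannot all be positive, then some nontrivial nonnegative combination of them vanishes identically. Let $\lambda_{d,K}\ge0$ be its coefficients, and put
$$\varphi_d=\sum_K\lambda_{d,K}\mathbf 1_{g(d),K}.$$
Varying $w_d$ shows that $\varphi_d\in V$. Varying $x$ shows that $\sum_d\varphi_d$ is constant.

Suppose that $\lambda_{d,K}>0$. By Lemma 4.1, every $\mathbf 1_{c,K}$ with $c\in K$ has a positive coefficient in $\sum_d\varphi_d$. Hence $K\subseteq g(K)\subseteq T$, which forces $K=T$. The same lemma shows that the coefficients $\lambda_{d,T}$, $d\in T$, share one positive value. Thus $\varphi_d$ is a positive multiple of $\mathbf 1_{g(d),T}$ for each $d\in T$, and so $\mathbf 1_{c,T}\in V$ for all $c\in T$.

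By Lemma 4.1, the span of all these indicators has a basis made of the constant vector and $|K|-1$ indicators for each $K$. Its dimension is
$$1+\sum_{K\ne\emptyset}(|K|-1)=(m-2)2^{m-1}+2.$$
The corresponding counters suffice to run IRV. We have proved the following.

**Theorem 4.2.** *Let $m\ge3$ and let $f$ be 0-resilient. Profiles that are interchangeable for $f$ have the same plurality scores in every subset of candidates. Consequently, $N_f(t)\ge N_{\mathrm{IRV}}(t)$ for every precinct size $t$, and $f$ needs at least $(m-2)2^{m-1}+2$ counters. IRV attains this number.*

In particular, the theorem applies to every rule that satisfies the majority criterion and is CM only in profiles where IRV is.

## 5 Consensus Cultures

The definition of an SCW uses the same scores as IRV, so one may suspect that Theorem 4.2 reflects this choice. We now require protection only in cultures centered on a reference ranking.

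### 5.1 The Perturbed Culture Alone

Given a profile and $a\ne b$, let $x(a,b)$ be the share of voters ranking $a$ first and $b$ last, minus $\frac1{m(m-1)}$. Put $X(a)=\sum_{b\ne a}x(a,b)$, so that $\sum_aX(a)=0$. Say that $c$ *blocks* $d$ if a strict majority prefers $c$ to $d$, if $X(c)>0$, and if
$$x(a,d)>-\frac{X(c)}{(m-1)(m-2)}\quad\text{for all }a\ne d.$$

Some candidate is always unblocked. Suppose not, and let $c^*$ maximize $X$. Every $x(a,d)$ then exceeds $-X(c^*)/((m-1)(m-2))$, so every $X(a)$ exceeds $-X(c^*)/(m-2)$. A candidate $c'$ that blocks $c^*$ has $X(c')>0$. Summing over $c^*$, $c'$ and the other $m-2$ candidates gives $\sum_aX(a)>0$, a contradiction.

Our rule elects the Condorcet winner if there is one, and otherwise the first unblocked candidate in a fixed order. Its winner is never blocked.

In the Perturbed Culture with concentration $\theta>0$ and top candidate $c$, the expected values satisfy $X(c)=\theta(m-1)/m$ and $x(a,d)\ge-\theta/(m(m-1))$. So with probability tending to 1, $c$ blocks every other candidate and is elected. A coalition in favor of $d$ cannot decrease $X(c)$, any $x(a,d)$, or the majority of $c$ over $d$. Hence $d$ stays blocked.

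**Theorem 5.1.** *For every $m\ge3$, some Condorcet-consistent rule computable from at most $2m^2$ counters has a CM rate tending to 0 in every Perturbed Culture with positive concentration. That is, it has $\theta_c=0$.*

This rule relies on the noise being uniform. IRV does not, and the difference turns out to be expensive.

### 5.2 All Consensus Cultures

Call $\mu$ a *consensus culture* if it has a unique most likely ranking $\sigma$, and swapping any two candidates that a ranking orders contrary to $\sigma$ never decreases the probability of that ranking. The two candidates need not be adjacent. This is a form of the *complete consensus* property [4, 11]. It holds for the Perturbed Culture, the non-uniform Mallows models, and Plackett–Luce models with distinct weights.

The *leader* $c$ is the top candidate of $\sigma$. Swapping $c$ with $d$ shows that $s(c,K,\mu)>s(d,K,\mu)$ whenever $c,d\in K$ and $d\neq c$. So the leader is an SCW, and IRV protects it.

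Every ranking agrees with at least one edge of any directed cycle of candidates. The next lemma says that the reports must be able to distribute each voter among such edges.

**Lemma 5.2.** *Suppose that $f$ protects the leader of every consensus culture with full support. Let $c_1,\dots,c_\ell$ be distinct candidates, with $\ell\ge2$, and put $c_{\ell+1}=c_1$. There are $\psi_1,\dots,\psi_\ell\in V$ such that $\sum_i\psi_i=1$ and each $\psi_i$ is supported on the rankings with $c_i\succ c_{i+1}$.*

*Proof.* Let $T=\{c_1,\dots,c_\ell\}$. Choose real weights $\omega_a$ that are constant on $T$, and smaller and distinct outside $T$. Call a culture with full support *balanced* if it is invariant under permutations of $T$ and, whenever $\omega_a>\omega_b$, swapping $a$ and $b$ into the order $a\succ b$ strictly increases probability. One example is
$$B(p)\propto\exp\Big(\sum_a\omega_a\cdot\#\{b:a\succ b\text{ in }p\}\Big).$$

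For any $c\in T$, a balanced culture is a limit of full-support consensus cultures with leader $c$. Indeed, let $\sigma$ start with $c$ and sort the candidates by nonincreasing weight. Multiply the probability of each ranking by $e^{-\delta I}$, where $I$ is its number of inversions relative to $\sigma$. Then normalize and let $\delta\downarrow0$.

It follows that any full-support culture exceeding $B$ on all rankings with $c_i\succ c_{i+1}$ excludes $c_{i+1}$.

Now let $d\notin T$, and let $u_d$ be uniform on the rankings that start with $d$. For small $\delta>0$, the culture $(1-\delta)B+\delta u_d$ is balanced, and it is strictly smaller than $B$ on the rankings with $c_1\succ d$. A nearby consensus culture with leader $c_1$ satisfies the same inequalities. So all cultures close to $B$ exclude $d$.

Consider the system
$$(x+w_i)(p)>0\qquad\text{for all }i\text{ and all }p\text{ with }c_i\succ c_{i+1},$$
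where $x$ has coordinate sum zero and $w_i\in W$. A solution would contradict Lemma 3.1: for small $\delta$, use $B+\delta(x+w_i)$ for $c_{i+1}$, and $B+\delta x$ for each $d\notin T$. Gordan's theorem therefore gives nonnegative vectors $\psi_i\in V$, not all zero, with the required supports and a constant sum. Rescale them to make this sum 1. ∎

We now turn these decompositions into a device that decides graph connectivity. A *monotone span program* over $\mathbb R$ consists of a target vector and a list of vectors for each Boolean variable. It accepts an input when the target lies in the span of the lists of the true variables. Its size is the total length of the lists. Robere, Pitassi, Rossman and Cook [17] proved:

> Every monotone span program over $\mathbb R$ that decides, from the edge variables of a directed graph on $\{1,\dots,N\}$, whether there is a path from 1 to $N$ has size $N^{\Omega(\log N)}$.

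Take $N=\lfloor\sqrt m\rfloor\geq 2$, and label $N^2$ candidates by pairs $(v,i)$, where $v$ is a vertex and $i\in\{1,\dots,N\}$ is a layer. Let $\mathcal R'$ be the set of rankings with $(1,1)\succ(N,N)$. For an arc $a\to b$ between candidates, let $U_{ab}$ consist of the restrictions to $\mathcal R'$ of the vectors of $V$ supported on $a\succ b$.

With the edge $(v,v')$, associate the arcs $(v,i)\to(v',i+1)$ and $(N,i)\to(N,i+1)$ for all $i<N$. The list of this edge contains a basis of $U_{ab}$ for each of its arcs. The target is the constant 1 on $\mathcal R'$. This program has size at most $2N^3D(f)$.

Suppose that the graph has a path from 1 to $N$. Taking a simple path and then waiting at $N$ gives a path of arcs $c_1=(1,1),\dots,c_N=(N,N)$. Apply Lemma 5.2 to these candidates. The vector $\psi_N$ vanishes on $\mathcal R'$, so the others sum to the target, and the program accepts.

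Suppose that there is no such path. Let $A$ be the set of candidates reachable from $(1,1)$ by arcs of the edges present. Then $(N,N)\notin A$. Rank $A$ first and the other labeled candidates next, each group by decreasing layer, and put any unlabeled candidates last. This ranking belongs to $\mathcal R'$ and has $b\succ a$ for every available arc $a\to b$. All available vectors vanish on it, so the program rejects.

Hence $2N^3D(f)\ge N^{\Omega(\log N)}$. Together with Lemma 2.1 and Remark 3.2, this gives our impossibility theorem.

**Theorem 5.3.** *Every rule that protects the leader of all full-support consensus cultures has $D(f)\ge m^{\Omega(\log m)}$.*

*In particular, consider any summable family of rules satisfying the majority criterion. For every sufficiently large $m$, there is a consensus culture in which its CM rate has upper limit 1 as $n\to\infty$, while that of IRV tends to 0.*

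## 6 The Trade-off Between Margin and Report Size

We now determine how closely short reports can approach the guarantee of IRV. Put
$$E(\theta)=\theta^{-1/6}\sqrt{\log(1/\theta)}.$$
Two effects combine. Only subsets of about $\theta^{-1/3}$ candidates matter at margin $\theta$, and their scores can be estimated from subsets of roughly the square root of that size.

Let $\deg_\varepsilon(N)$ be the least degree of a real polynomial that is within $\varepsilon$ of the OR function everywhere on $\{0,1\}^N$. The value for AND is the same. It is at most $N$, and by [2, 12],
$$\deg_\varepsilon(N)=\Theta\big(\sqrt{N\log(1/\varepsilon)}\big)\qquad\text{for }2^{-N}\le\varepsilon\le1/3.\tag{1}$$
The upper bound is trivially valid for smaller $\varepsilon$ too. All implicit constants in this section are absolute.

### 6.1 Upper Bound

Let $\theta>0$ be small and $j=\lceil(4/\theta)^{1/3}\rceil$. For $|K|\le j+1$, the indicator $\mathbf 1_{c,K}$ is the AND of the comparisons $c\succ e$ for $e\in K\setminus\{c\}$. By (1), it is within $\theta/8$ of a multilinear polynomial of degree at most $k=O(E(\theta))$ in these comparisons. Each monomial is an indicator $\mathbf 1_{c,K'}$ with $|K'|\le k+1$. So at most $m^{k+1}$ counters yield estimates $\hat s(c,K)$ within $\theta/8$ of $s(c,K,\bar P)$.

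Say that $c$ *disqualifies* $d\ne c$ if
$$\hat s(c,K)\ge\frac1{|K|}+\frac{3\theta}8\qquad\text{for all }K\supseteq\{c,d\}\text{ with }|K|\le j+1.$$
The corresponding true scores are then at least $1/|K|+\theta/4$.

**Lemma 6.1.** *Disqualification is acyclic.*

*Proof.* On the vertex set of a cycle of length at most $j+1$, the true scores would sum to more than 1. In a longer cycle, take consecutive vertices $c_1,\dots,c_{j+1}$ and let $K=\{c_1,\dots,c_j\}$. The score of $c_j$ in $K$ is at least its score in $K\cup\{c_{j+1}\}$. Therefore
$$1=\sum_{i\le j}s(c_i,K,\bar P)\ge\frac{j-1}j+\frac1{j+1}+\frac{j\theta}4\ge1-\frac1{j(j+1)}+\frac1{j^2}>1,$$
a contradiction. ∎

Elect the Condorcet winner if there is one, and otherwise the first candidate, in a fixed order, that is not disqualified. Disqualification implies a majority defeat, so the winner is never disqualified.

If $c$ is a $\theta$-SCW of $P$, it is elected, and its scores exceed $1/|K|+\theta/2$ for $|K|\ge2$. A coalition in favor of $d$ cannot lower these scores when $d\in K$. So $c$ still disqualifies $d$ after any attempt, and the rule is not CM in $P$.

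### 6.2 Lower Bound

We arrange $\ell$ candidates in a cycle. We then build a culture in which each of them meets all the score requirements to exclude its successor, except the one concerning the whole cycle. That last requirement is met by a separate perturbation for each candidate, chosen so that short reports cannot detect it.

Let $\ell$ be sufficiently large, and put $N=\ell-1$ and $k=\deg_{1/\sqrt\ell}(N)=\Theta(\sqrt{\ell\log\ell})$. Assume for a contradiction that $f$ is $\theta$-resilient and that
$$m\ge\ell^3,\qquad\theta\le\frac1{20\ell^3},\qquad D:=D(f)\le\ell^{-4}\,(m/\ell^2)^k.\tag{2}$$

#### Undetectable perturbations

**Lemma 6.2.** *There are reals $y_0=1,y_1,\dots,y_N$ with $\sum_{a\ge1}|y_a|\le\sqrt\ell$ such that $\sum_ay_aA(a)=0$ for every polynomial $A$ of degree less than $k$, and $\sum_ay_a\binom{N-a}{i}\ge0$ for every $i\ge0$.*

*Proof.* Every such $A$ satisfies $|A(0)|\le\sqrt\ell\max_{1\le a\le N}|A(a)|$. Otherwise $1-A(x_1+\dots+x_N)/A(0)$ would contradict the definition of $k$. Linear programming duality then gives $y$ with the stated norm bound and orthogonality.

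Minimize $\sum_{a\ge1}|y_a|$ subject to the $k$ orthogonality equations. Some minimizer has at most $k$ nonzero entries besides $y_0$. Choose distinct nodes $z_1,\dots,z_k\in\{1,\dots,N\}$ that include their indices.

Given a function $F$ on $\{0,\dots,N\}$, let $A$ be its interpolating polynomial at these nodes. Newton's remainder formula gives
$$\sum_ay_aF(a)=F(0)-A(0)=(-1)^kz_1\cdots z_k\,F[0,z_1,\dots,z_k].$$
This divided difference is a convex combination of those at $k+1$ consecutive integers in $\{0,\dots,N\}$ [1], which equal $\Delta^kF(a)/k!$. For $F(a)=\binom{N-a}i$, we have $(-1)^k\Delta^kF(a)=\binom{N-a-k}{i-k}\ge0$. ∎

Let $T$ be a set of $\ell$ candidates, and call the others *outsiders*. For $c\in T$ and $0\le a\le N$, define a culture $h_{c,a}$ as follows. Form a set $X$ from a uniform $a$-subset of $T\setminus\{c\}$, adding each outsider independently with probability $1/2$. Rank $X$ first, then $c$, then the rest, with independent uniform orders within the two groups. Put
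$$Y_c=\sum_ay_ah_{c,a},\qquad\text{so that }\|Y_c\|_1\le2\sqrt\ell.$$
For $c\in K\subseteq T$, we have $s(c,K,h_{c,a})=\binom{N-a}{|K|-1}\big/\binom N{|K|-1}$. Hence
$$s(c,K,Y_c)\ge0,\qquad s(c,T,Y_c)=1.\tag{3}$$

**Lemma 6.3.** *For some choice of $T$, there are vectors $Z_c$ such that $Y_c+Z_c\in W$ for all $c\in T$ and $\sum_{c\in T}\|Z_c\|_1\le4/\sqrt\ell$.*

*Proof.* By duality, the $\ell^1$-distance from $Y_c$ to $W$ is the maximum of $\langle\varphi,Y_c\rangle$ over $\varphi\in V$ with $\|\varphi\|_\infty\le1$.

For $X\subseteq\mathcal C\setminus\{c\}$, let $\varphi^c(X)$ be the mean of $\varphi$ over the rankings in which $X$ is the set of candidates above $c$. The characters $\chi_S(X)=(-1)^{|S\cap X|}$, for $S\subseteq\mathcal C\setminus\{c\}$, form an orthonormal basis under the uniform distribution of $X$. Let $\gamma_{c,S}$ be the norm of the projection of $\chi_S$ on the space $\{\varphi^c:\varphi\in V\}$. These numbers do not depend on $T$, and $\sum_S\gamma_{c,S}^2\le D$. If $\|\varphi\|_\infty\le1$, the coefficient of $\chi_S$ in $\varphi^c$ has absolute value at most $\gamma_{c,S}$.

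Under $h_{c,a}$, the mean of $\chi_S$ is zero if $S$ contains an outsider. Otherwise it is a polynomial in $a$ of degree at most $|S|$. Lemma 6.2 thus gives
$$\operatorname{dist}_1(Y_c,W)\le2\sqrt\ell\sum_{S\subseteq T\setminus\{c\},\ |S|\ge k}\gamma_{c,S}.$$

Choose $T$ uniformly, then $c$ uniformly in $T$. Conditionally on $c$, the Cauchy–Schwarz inequality bounds the expected contribution to the last sum from sets of size $i$ by
$$\binom Ni\sqrt{D\Big/\binom{m-1}i}\le\sqrt D\,(\ell^2/m)^{i/2}.$$
By (2), these bounds add up over $i\ge k$ to at most $2\ell^{-2}$. So the expectation of $\sum_{c\in T}\operatorname{dist}_1(Y_c,W)$ is at most $\ell\cdot2\sqrt\ell\cdot2\ell^{-2}=4/\sqrt\ell$. ∎

#### The base culture

Fix such a set $T$, arrange it in a cycle, and write $c^+$ for the successor of $c$. Define a culture $\nu$ in three steps:

1. Rank $T$ uniformly at random.
2. With probability $1/8$, move the cyclic predecessor of the top candidate to the bottom of $T$.
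3. Append the outsiders in a fixed order.

Put
$$h=\ell^{-2}\sum_{c\in T}\sum_{a=0}^Nh_{c,a},\qquad\eta=\ell^{-1/4},\qquad b=(1-\eta)\nu+\eta h.$$

**Lemma 6.4.** *Let $c\in K\cap T$.*

1. *If $K\subseteq T$, then $s(c,K,b)\ge\big(1-\frac1{8\ell}\big)/|K|$. Also, $s(c,T,b)=1/\ell$.*
2. *If $c^+\in K\subsetneq T$, then $s(c,K,b)\ge\frac1{|K|}+\frac1{16\ell^3}$.*
3. *If $K\not\subseteq T$, then $\big(1-\frac1{2\ell}\big)s(c,K,b)\ge\frac1{|K|}+\frac1{8\ell^2}$.*

*Proof.* Write $J=K\cap T$, $j=|J|$ and $r=|K\setminus T|$. For each fixed $c'\in T$, the average of $h_{c',a}$ over $a$ induces the uniform ranking of $T$. So does $h$.

Under $\nu$, candidate $c$ can lose first place within $J$ at step 2 only if $c^+$ is first in $T$. This is impossible when $c^+\in J$. When $c^+\notin J$, the event that $c^+$ is first in $T$ is independent of the order on $J$, so the loss is at most $1/(8\ell j)$. Together with cyclic symmetry, this proves part 1.

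For part 2, choose $e\in K$ with $e^+\notin K$. Then $e\ne c$. With probability $1/(8\ell j(j-1))$, the candidate $e^+$ is first in $T$, the order on $K$ starts with $e,c$, and $e$ is moved down. Candidate $c$ gains first place in $K$ on this event, and it suffers no loss. The claim follows since $1-\eta\ge1/2$.

For part 3, let $H=\sum_{i=0}^\ell1/(i+1)$. In a draw from $h$, consider the number $i$ of members of $J$ in the upper group $X$. Given the separating candidate, $i$ is uniform on $\{0,\dots,j-1\}$ or on $\{0,\dots,j\}$. Given $i$, a fixed outsider precedes all of $J$ with probability at most $1/(i+1)$. So this happens with overall probability at most $H/j$. By the union bound and the symmetry of $h$ on $T$,
$$s(c,K,h)\ge\frac1j\Big(1-\min\Big\{1,\frac{rH}j\Big\}\Big)\ge\frac1j\Big(1-\frac{2Hr}{j+r}\Big).$$
Since $r/(j+r)\ge1/(\ell+1)$ and $\eta H\to0$, for large $\ell$ we obtain
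$$s(c,K,b)\ge\frac1j\Big(1-\frac1{8\ell}-\frac{2\eta Hr}{j+r}\Big)\ge\frac1j\Big(1-\frac r{4(j+r)}\Big).$$
Finally, $1/|K|=\frac1j\big(1-\frac r{j+r}\big)$, so
$$\Big(1-\frac1{2\ell}\Big)s(c,K,b)-\frac1{|K|}\ge\frac1j\Big(\frac3{4(\ell+1)}-\frac1{2\ell}\Big)\ge\frac1{8\ell^2}.\qquad∎$$

#### Excluding every candidate

Let $Z=\sum_c|Z_c|$, with absolute values taken coordinatewise, and let $\zeta=\|Z\|_1\le4/\sqrt\ell$. Define
$$q=(1-\zeta\ell^{-3})\,b+\ell^{-3}Z,\qquad q^c=q+\ell^{-3}(Y_c+Z_c)\quad(c\in T).$$
All these vectors have coordinate sum 1, and their differences lie in $W$. They are nonnegative, because $Z+Z_c\ge0$ and the coefficient of $h_{c,a}$ in $q^c$ is at least $(1-\zeta\ell^{-3})\ell^{-9/4}-\ell^{-5/2}>0$. Up to errors of $\ell^1$-norm $o(\ell^{-3})$, they equal $b$ and $b+\ell^{-3}Y_c$ respectively. Recall that $\tau_{|K|}\le1/|K|+\ell^{-3}/20$.

The culture $q^c$ satisfies condition 1 of Lemma 3.3 for the pair $(c,c^+)$. Indeed, $q^c(c^+\succ c)\ge1/2-o(1)$. Moreover, for $K\supseteq\{c,c^+\}$, Lemma 6.4 and (3) give
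$$s(c,K,q^c)-\frac1{|K|}\ge-o(\ell^{-3})+\begin{cases}\ell^{-3}&\text{if }K=T,\\ \ell^{-3}/16&\text{if }K\subsetneq T,\\ \ell^{-2}/8-2\ell^{-5/2}&\text{if }K\not\subseteq T.\end{cases}$$

The culture $q$ satisfies condition 2 for any $c\in T$ and any outsider $d$, with $\varepsilon=1/(2\ell)$. When $K\not\subseteq T$, this follows from part 3 of Lemma 6.4. When $K\subseteq T$ and $|K|\ge2$, part 1 gives
$$(1-\varepsilon)s(c,K,q)+\varepsilon\ge\frac1{|K|}+\frac3{16\ell}-o(\ell^{-3}).$$

Mix all these cultures with the same sufficiently small proportion of $u$. This gives them full support, preserves the strict inequalities, and keeps their differences in $W$. Every candidate is now excluded by one of them, contradicting Lemma 3.1. So (2) is impossible for a $\theta$-resilient rule.

Given small $\theta$ and $m\ge1/\theta$, take $\ell=\lfloor(20\theta)^{-1/3}\rfloor$. The first two conditions of (2) hold, and therefore
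$$D(f)>\ell^{-4}(m/\ell^2)^k\ge m^{(k-4)/3},\qquad\text{with }k=\Theta(E(\theta)).$$
This matches Section 6.1.

**Theorem 6.5.** *There are absolute constants $\theta_0,a_1,a_2>0$ such that the following hold for $0<\theta\le\theta_0$.*

- *If $m\ge1/\theta$, every $\theta$-resilient rule has $D(f)\ge m^{a_1E(\theta)}$, and so needs at least that many counters.*
- *For every $m\ge3$, some Condorcet-consistent rule computable from at most $m^{a_2E(\theta)}$ counters is not CM in any profile with a $\theta$-SCW. In particular, it is $\theta$-resilient.*

Inverting $E$ gives the best margin for a given budget.

**Corollary 6.6.** *For all sufficiently large $\alpha$ and all $m\ge\alpha^6$, the infimum of the margins $\theta$ for which some $\theta$-resilient rule is computable from at most $m^\alpha$ counters is $\Theta\big((\log\alpha)^3/\alpha^6\big)$.*

## 7 Future Work

The main remaining gap concerns consensus cultures, where the optimal number of counters lies between $m^{\Omega(\log m)}$ and the exponential cost of IRV. It would also be useful to compute the exact optimal margin for reports on triples or quadruples of candidates, and to test the corresponding rules on real elections. Finally, our obstruction uses the fact that each total determines a single winner. We do not know whether randomization changes the trade-off.
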